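# Asymptotically optimal additivity violation of random projection-induced channels with partners of fixed output dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leung, Lovitz, Nechita and Wu showed that the channel induced by a Haar-random projection of small relative rank $t$ violates additivity of minimum output entropy together with its complex conjugate. We ask which partner channel is best. Let the input dimension tend to infinity first, and then the output dimension $k$. We prove that the largest von Neumann violation, over partners whose output dimension is at least $k^2$ and stays fixed as the input grows, is
$$(1/t-5)_+\,\frac{2\log k}{k^2}+o\Big(\frac{\log k}{k^2}\Big).$$
The Bell test with the conjugate channel certifies only order $k^{-2}$, and only for $t<1/143$. Our optimal partner is explicit and works for every $t<1/5$. For $t>1/3$ and large dimensions, the channel is exactly additive with every partner of any dimension, although it is not entanglement breaking. We also determine the depolarizing postprocessing needed to restore additivity, with the sharp constant as $t\to0$.

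## I. Introduction

Let $S^{\min}(\Phi)$ be the least von Neumann entropy of an output of a channel $\Phi$. The additivity gap of $\Phi$ with a *partner* $\Psi$ is
$$g(\Phi,\Psi)=S^{\min}(\Phi)+S^{\min}(\Psi)-S^{\min}(\Phi\otimes\Psi)\ge0 .$$
Shor proved that it vanishes whenever $\Phi$ is entanglement breaking [1]. Hastings showed that it can be positive for a random channel and its complex conjugate [2].

Leung, Lovitz, Nechita and Wu [3] introduced the following ensemble. Take a Haar-random projection $P_n$ on $\mathbb C^k\otimes\mathbb C^n$ whose relative rank tends to $t\in(0,1)$. Normalize it locally to obtain the Choi matrix of a channel $\Phi_n:\mathbb M_n\to\mathbb M_k$. Put $\gamma=(1-t)/t$. As $n\to\infty$ and then $k\to\infty$, their Bell-state test gives
$$g(\Phi_n,\overline{\Phi_n})\ge\frac{t^{-1}\log t^{-1}-5\gamma+o(1)}{k^2}.$$
The leading coefficient is positive only if $t<1/143$.

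For larger $t$, this leaves open whether $\Phi_n$ is additive or has merely been given the wrong partner. We therefore study
$$G_K(\Phi)=\sup\{g(\Phi,\Psi):\Psi\text{ has output dimension }K\}.$$
The partner may depend on $\Phi$, and its input and environment dimensions are unrestricted.

**Theorem I.1.** *Fix $t\in(0,1)$ and $\varepsilon>0$. For every sufficiently large $k$ and every fixed $K\ge k^2$, almost surely for all large $n$,*
$$\Big|G_K(\Phi_n)-\Big(\frac1t-5\Big)_+\frac{2\log k}{k^2}\Big|\le\varepsilon\,\frac{\log k}{k^2}.$$

The second result concerns exact additivity and allows every partner. It also covers the depolarized channels
$$\Phi_n^\eta(\rho)=\eta\,\Phi_n(\rho)+(1-\eta)\operatorname{Tr}(\rho)\,I/k .$$

**Theorem I.2.** *Fix $t\in(0,1)$ and $\eta\in(0,1]$, and put $\Gamma=\eta^2\gamma$. For every sufficiently large $k$, almost surely for all large $n$, the channel $\Phi_n^\eta$ is not entanglement breaking, and the following hold.*

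1. *If $\Gamma>4$, then $g(\Phi^\eta_n,\Psi)>0$ for some $\Psi$ with output dimension $k^2$.*
2. *If $\Gamma<\max\{2,4(1-\eta)\}$, then $g(\Phi_n^\eta,\Psi)=0$ and $\chi(\Phi_n^\eta\otimes\Psi)=\chi(\Phi_n^\eta)+\chi(\Psi)$ for every finite-dimensional channel $\Psi$. Here $\chi$ is the Holevo information. In particular, the classical capacity of $\Phi_n^\eta$ equals $\chi(\Phi_n^\eta)$.*

For $\eta=1$, additivity thus fails when $t<1/5$ and holds when $t>1/3$. For small $t$, it holds when $\eta<2\sqrt t/(1+\sqrt t)$ and fails when $\eta>2\sqrt{t/(1-t)}$. The critical noise parameter is therefore asymptotic to $2\sqrt t$.

Two cases remain open. For $\eta=1$ and $1/5\le t\le1/3$, we prove that $G_K$ is $o(k^{-2}\log k)$, but not that it is zero. Also, the upper bound in Theorem I.1 does not cover partners whose output dimension grows with $n$.

### A. Overview of the proof

*1) A partner with one heavy output level.* The blocks of $P_n$ behave like about $k^2$ free semicircular variables. We use them, together with a multiple of the identity, as the Kraus operators of the complement of $\Psi$. The output of $\Psi$ then has one large eigenvalue and about $k^2$ small ones. Coherence between these two levels lowers the entropy with a factor $\log k^2$. A single input creates coherence of weight at most about $4/k^2$, where $4$ is the squared edge of the semicircle law. A Bell input shared with $\Phi_n^\eta$ creates weight about $\Gamma/k^2$.

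*2) A measurement at the spectral edge.* For the converse, we choose a random linear combination of the blocks and filter the input onto the top of its spectrum. The outcome $X$ estimates all output observables without bias, with added variance close to $\Gamma/4$. The same constant $4$ thus appears on both sides.

*3) Comparison of mutual informations.* Let $B$ and $C$ be the outputs of the channel and its partner, and let $X$ be any measurement of the first input. Conditioned on $X$, the state of $C$ is an output of $\Psi$. Hence $S(C|X)\ge S^{\min}(\Psi)$. For an optimal joint input this gives
$$g\le I(B:C)-I(X:C).\tag{1}$$
We bound the right-hand side by inserting the estimators into variational formulas for relative entropy.

### B. Comparison with previous work

Conjugate partners underlie the random counterexamples of [2]–[5]. Recent constructions give unbounded gaps [6], [7] and violations at all Rényi orders simultaneously [8]. Those works design both channels. Here the first channel is prescribed and the partner is optimized, in the spirit of the potential capacities of Winter and Yang [9]. We claim no record for the size of a violation. We know of no earlier random ensemble for which a positive optimum over partners has been determined.

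Haagerup-type inequalities were used for additivity by Collins [10], and semicircular Kraus operators by Fukuda, Hasebe and Sato [11]. The logarithmic gain from a small eigenvalue is related to Siddhu's entropic singularities [12].

Recent strong additivity theorems cover qubit-input channels [13] and low-noise channels [14]. The channels in Theorem I.2 have large input and nearly maximally mixed outputs. The comparison with a measurement follows Shor [1], and [15] exhibits entangled states that cannot raise the classical capacity of any channel. Zhu and Wang [16] showed that an unbiased, variance-contracting lift of observables orders relative entropies; see also [17]. Our case $\Gamma<4(1-\eta)$ applies their principle to the edge measurement. Theorem I.1 and the case $\Gamma<2$ need further arguments, because there our lift need not contract variances.

Section II collects the tools. Section III constructs the partner and Section IV the measurement. Sections V and VI bound (1), and Section VII proves the main results. The appendices contain the free-probability computations.

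## II. Preliminaries

Logarithms are natural. We write $\omega(H)=\operatorname{Tr}\omega H$, and use $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert–Schmidt norms. The column operator $\operatorname{col}(Y_i)$ has norm $\|\sum Y_i^*Y_i\|^{1/2}$, and $[Y_{ij}]$ denotes a block matrix.

On $\mathbb M_k$, put $\tau=\operatorname{Tr}/k$ and $\|H\|_\tau^2=\tau(H^*H)$, so that $\|H\|\le\sqrt k\,\|H\|_\tau$. Let $m=k^2-1$, and let $\lambda_1,\dots,\lambda_m$ be a $\tau$-orthonormal basis of traceless Hermitian matrices. Then $\sum\lambda_i^2=mI$. We expand $H\in\mathbb M_k\otimes\mathbb M_K$ as
$$H=I\otimes h_0+\sum_{i=1}^m\lambda_i\otimes h_i .$$

The symbols $O$ and $o$ refer to $k\to\infty$. They, and the constant $C$, depend only on $t$, $\eta$ and auxiliary parameters fixed before $k$. Statements at finite $n$ hold almost surely for all large $n$, with $k$ fixed.

For $Y=\sum E_{ij}\otimes Y_{ij}$, put $Y[H]=\sum H_{ij}Y_{ij}$. Dropping the index $n$ from $P_n$, we define the channel by
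$$\Phi_n^*(H)=P[I]^{-1/2}P[H]\,P[I]^{-1/2}.$$
This is the channel that [3] associates with $\overline{P}$, which is also Haar distributed. Put
$$\xi=\frac{P-t}{\sqrt{t(1-t)}},\qquad s(H)=\xi[H],\qquad s_i=s(\lambda_i),\qquad Q=1+\frac{\sqrt\gamma}k\,s(I).$$
Then
$$a_i:=(\Phi_n^\eta)^*(\lambda_i)=\frac{\sqrt\Gamma}{k}\,Q^{-1/2}s_iQ^{-1/2}.$$

We use the strong asymptotic freeness theorem of Collins and Male [18] in the following form. Almost surely, $(P_n,E_{ij}\otimes I_n)$ converges strongly to a projection $P$ of trace $t$ together with a copy of $\mathbb M_k$ free from it. That is, normalized traces and norms of all polynomials converge, and the norms also converge with matrix coefficients of fixed size. The limit acts on the GNS space of the reduced free product, which we write as $\mathbb C^k\otimes\mathcal K$. We call this the *limit model* and keep the same notation there.

**Lemma II.1.** *In the limit model there are a projection $q$ and a partial isometry $v$ with $v^*v=1-q$, $vv^*=q$ and*
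$$\xi=v+v^*+\theta q,\qquad\theta=\frac{1-2t}{\sqrt{t(1-t)}}.$$
*Put $\ell(H)=v[H]$, $\ell_i=\ell(\lambda_i)$ and $\Pi(H)=k\,q[H]$. Then $\Pi$ is a $*$-homomorphism, the row $(\ell_1,\dots,\ell_m)$ is a contraction, and*
$$s(H)=\ell(H)+\ell(H^*)^*+\frac\theta k\Pi(H),\qquad \ell(H)^*\ell(H')=\tau(H^*H')-\frac{\Pi(H^*H')}{k^2},\tag{2}$$
$$\operatorname{col}(s_i)=\operatorname{col}(\ell_i)+O(1),\qquad\Big\|\sum_{i\ge1} a_i\otimes h_i\Big\|\le\frac Ck\|H\|.\tag{3}$$
*Both in the limit model and at finite $n$,*
$$\|s(H)\|\le(2+o(1))\|H\|_\tau,\qquad\Big\|\sum_{i,j} c_{ij}(s_is_j-\delta_{ij})\Big\|\le C\|c\|_2,\tag{4}$$
$$Q=1+O(k^{-1}),\qquad T:=\sum s_i^2=m\big(1+O(k^{-1})\big),\qquad\operatorname{col}(a_i)=\frac{\sqrt\Gamma}k\operatorname{col}(s_i)+O(k^{-1}).\tag{5}$$

The proof is in Appendix A. By (4), $\|\sum c_ia_i\|\le C|c|/k$ for $c\in\mathbb C^m$. Since $k\Phi_n^\eta(\rho)=I+\sum\rho(a_i)\lambda_i$, every input satisfies
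$$\sum_i\rho(a_i)^2=O(k^{-2}),\qquad k\Phi_n^\eta(\rho)=I+O(k^{-1/2}),\qquad S(\Phi_n^\eta(\rho))\ge\log k-O(k^{-2}).\tag{6}$$

The next formulas are standard; see [19].

**Lemma II.2.** *Let $Z$ and $\sigma>0$ be states, and put $\Delta=Z-\sigma$. Then*
$$D(Z\|\sigma)=\int_0^\infty \frac{r\,E(r)}{(1+r)^2}\,dr,\qquad E(r)=\max_H\big\{2\operatorname{Re}\Delta(H)-Z(HH^*)-r\sigma(H^*H)\big\}.\tag{7}$$
*The maximizer solves $ZH+rH\sigma=\Delta$, and at the maximizer $E(r)=\Delta(H)=Z(HH^*)+r\sigma(H^*H)$. Moreover,*
$$D(Z\|\sigma)=\int_0^1\!\!\int_0^1(1-u)J_\nu(u)\,du\,d\nu,\qquad J_\nu(u)=\max_H\big\{2\operatorname{Re}\Delta(H)-(1-u)\|H\|_{\sigma,\nu}^2-u\|H\|_{Z,\nu}^2\big\},\tag{8}$$
*where $\|H\|^2_{\omega,\nu}=\nu\,\omega(HH^*)+(1-\nu)\,\omega(H^*H)$.*

*Proof.* Expand $H$ in the eigenbasis of $Z$ on the left and of $\sigma$ on the right. Then (7) reduces to
$$\int_0^\infty\frac{(z-y)^2}{z+ry}\,\frac{r\,dr}{(1+r)^2}=z\log\frac zy-z+y.$$
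Formula (8) is Taylor's formula for $u\mapsto D(\sigma+u\Delta\|\sigma)$. The second derivative equals $\int_0^1J_\nu(u)\,d\nu$ because $\int_0^1(\nu z+(1-\nu)y)^{-1}d\nu=(\log z-\log y)/(z-y)$. ∎

## III. A partner with one heavy output level

Fix $\alpha\in(0,1)$. Put $u_i=s_iT^{-1/2}$, $V_0=\sqrt\alpha\,I$ and $V_i=\sqrt{1-\alpha}\,u_i$ for $1\le i\le m$. Since $\sum V_i^*V_i=I$, the formula
$$\Psi(\rho)=\sum_{i,j=0}^m\operatorname{Tr}\big(\overline{V_i}\,\rho\,\overline{V_j}^{\,*}\big)\,|i\rangle\langle j|$$
defines a channel with output dimension $k^2$.

**Proposition III.1.** *For this channel,*
$$g(\Phi_n^\eta,\Psi)\ge\big((1-\alpha)(\Gamma-4)-o(1)\big)\frac{\log m}m .$$

*Proof.* Put $\beta=(1-\alpha)/m$ and $\sigma=\operatorname{diag}(\alpha,\beta,\dots,\beta)$. Note that $\log(\alpha/\beta)=\log m+O(1)$.

**Step 1: one copy.** Up to complex conjugation, the output of a pure input is $\omega=[\langle V_j\varphi,V_i\varphi\rangle]$ for a unit vector $\varphi$. Since $\omega_{00}=\alpha$, we have $S(\omega)=S(\sigma)-D(\omega\|\sigma)$.

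Put $y_i=\langle\varphi,u_i\varphi\rangle$ and $N=[\langle u_j\varphi,u_i\varphi\rangle]$. The first bound in (4) gives $|y|^2\le(4+o(1))/m$. Apply the second bound to the vector $T^{-1/2}\varphi$, whose squared norm is $(1+O(k^{-1}))/m$. This gives $\|N-I/m\|_2=O(1/m)$. Now write
$$\omega=ww^*+\omega',\qquad w=(\sqrt\alpha,\sqrt{1-\alpha}\,y),\qquad\omega'=0\oplus(1-\alpha)(N-yy^*).$$
Let $F$ be the projection onto $\mathbb Cw$, and put $\sigma'=\alpha F+\beta(I-F)$. The preceding bounds give
$$\|\omega-\sigma'\|_2=O(m^{-1}),\qquad\omega(F)=\alpha+(1-\alpha)|y|^2+O(m^{-2}).$$
Hence $D(\omega\|\sigma')\le\|\omega-\sigma'\|_2^2/\beta=O(1/m)$. Also
$$D(\omega\|\sigma)=D(\omega\|\sigma')+(\omega(F)-\alpha)\log(\alpha/\beta).$$
Therefore
$$S^{\min}(\Psi)\ge S(\sigma)-\big(4(1-\alpha)+o(1)\big)\frac{\log m}m.\tag{9}$$

**Step 2: two copies.** Let $Z$ be the output of $\Phi_n^\eta\otimes\Psi$ on the maximally entangled state. With $\operatorname{tr}=\operatorname{Tr}/n$, equation (5) gives
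$$\sum_{i\ge1} Z(\lambda_i\otimes|i\rangle\langle0|)=\sqrt{\alpha(1-\alpha)}\,\operatorname{tr}\sum_i a_iu_i=\sqrt{\alpha(1-\alpha)\Gamma}+o(1).$$
Put $\kappa^2=(1-\alpha)\Gamma/(\alpha m)$, and consider the isometry
$$W=(1+\kappa^2)^{-1/2}\Big(I\otimes|0\rangle+\frac\kappa{\sqrt m}\sum_i\lambda_i\otimes|i\rangle\Big).$$
Discarding the nonnegative $\kappa^2$ term in the numerator, we obtain
$$Z(WW^*)\ge\frac{\alpha+(2(1-\alpha)\Gamma+o(1))/m}{1+\kappa^2}=\alpha+\frac{(1-\alpha)\Gamma+o(1)}m.$$
The operator $\Sigma=(\alpha WW^*+\beta(I-WW^*))/k$ is a state. Hence
$$S(Z)\le-Z(\log\Sigma)\le\log k+S(\sigma)-\big((1-\alpha)\Gamma+o(1)\big)\frac{\log m}m.$$
Combining this with (6) and (9) proves the claim. ∎

## IV. A measurement at the spectral edge

**Proposition IV.1.** *Fix $\delta>0$ and put $b=\Gamma/4+\delta$. For large $k$, there are a finite POVM $(M_x)$ on the input space and real numbers $f_i(x)$ such that*
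$$\sum_xf_i(x)M_x=a_i,\qquad\Big[\sum_xf_i(x)f_j(x)M_x-a_ia_j\Big]\le b\,I.\tag{10}$$
*The effects are polynomials in the blocks of $P$ and in $Q^{-1/2}$, with coefficients independent of $n$. The statement also holds in the limit model.*

*Proof.* We work in the limit model. The first identity will be algebraic, and the inequalities will have strict slack, so strong convergence transfers them to large $n$.

**Step 1: the filter.** Let $U_0=1$, $U_1(y)=y$ and $U_{j+1}=yU_j-U_{j-1}$. These polynomials are orthonormal for the semicircle law on $[-2,2]$. Normalize $F(y)\propto(2+y)^{2L}$ to have semicircular mean one, and write $F=\sum c_jU_j$, so that $c_0=1$.

As $L\to\infty$, this density concentrates at $2$, so $c_j\to U_j(2)=j+1$. We can thus fix $L$ and $\epsilon>0$ with
$$0\le c_2\le(1-\epsilon)c_1^2,\qquad\frac{\Gamma}{(1-\epsilon)c_1^2}<\frac\Gamma4+\frac\delta2.$$
For $x$ on the unit sphere of $\mathbb R^m$, put $F_x=F(\sum x_is_i)\ge0$. Appendix B shows that, for uniformly distributed $x$,
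$$\mathbb EF_x=1+o(1),\qquad\frac mk\operatorname{col}(\mathbb Ex_iF_x)=\frac{c_1}k\operatorname{col}(\ell_i)+o(1),\qquad m[\mathbb Ex_ix_jF_x]=I+\frac{c_2}m[\ell_i\ell_j^*]+o(1).\tag{11}$$
By Carathéodory's theorem, we may replace the uniform law by a finitely supported law $(p_x)$ with the same moments up to degree $2L+2$.

Take the effects $(1-\epsilon)p_xF_x$, with
$$f_i(x)=\frac{\sqrt\Gamma\,m}{(1-\epsilon)c_1k}\,x_i.$$
By (3) and (5), $\operatorname{col}(a_i)=k^{-1}\sqrt\Gamma\operatorname{col}(\ell_i)+o(1)$. Hence $[a_ia_j]=\Gamma[\ell_i\ell_j^*]/m+o(1)$. By (11), the first moments of these effects are $a_i-e_i$, where the $e_i$ are Hermitian and $\|\sum e_i^2\|<d_k^2$ for some $d_k\to0$. Their second moments are at most $[a_ia_j]+(\Gamma/4+\delta/2+o(1))I$.

**Step 2: removing the bias.** For $z\in\{\pm1\}^m$, add the two effects
$$\frac{\epsilon}{8\cdot2^m}\Big(1\pm d_k^{-1}\sum_i z_ie_i\Big)^2,\qquad\text{with }f_i=\pm\frac{2d_k}{\epsilon}z_i.$$
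Together these effects sum to at most $\epsilon/2$, and their first moments are exactly $e_i$.

Cauchy–Schwarz shows that $[e_ie_j]$ and $[e_je_i]$ are both at most $d_k^2I$. Hence $[\mathbb Ez_iz_j(\sum_l z_le_l)^2]\le3d_k^2I$, and the added second moments are at most $(4d_k^2/\epsilon)I=o(1)$.

All effects so far sum to at most $1-\epsilon/2+o(1)$. Complete the POVM with one outcome on which $f_i=0$. ∎

Let $\rho$ be a state of the input $A$ and a finite-dimensional system $C$. Applying the channel gives $Z=\rho_{BC}$, and applying the POVM gives $\hat Z=\rho_{XC}$. Put $\sigma=\rho_B\otimes\rho_C$ and $\hat\sigma=\rho_X\otimes\rho_C$. By continuity we may assume that $\rho$ is faithful, and we discard zero effects. For an operator $H$ on $BC$, define
$$\hat H(x)=h_0+\sum_i f_i(x)h_i,\qquad G=1\otimes h_0+\sum_i a_i\otimes h_i,$$
$$h=h_0+\sum_i\rho_A(a_i)h_i,\qquad H_0=H-I\otimes h.$$

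**Lemma IV.2.** *We have $\hat Z(\hat H)=Z(H)$ and $\hat\sigma(\hat H)=\sigma(H)$. Moreover,*
$$\hat Z(\hat H^*\hat H)\le\rho(G^*G)+b\sum_{i\ge1}\rho_C(h_i^*h_i),\tag{12}$$
$$\sigma(H^*H)=\rho_C(h^*h)+\sigma(H_0^*H_0),\qquad\sum_{i\ge1}\rho_C(h_i^*h_i)\le(1+o(1))\,\sigma(H_0^*H_0),\tag{13}$$
$$\hat\sigma(\hat H^*\hat H)\le\rho_C(h^*h)+(b+o(1))\,\sigma(H_0^*H_0).\tag{14}$$
*The same statements hold with every operator replaced by its adjoint.*

*Proof.* The first two identities and (12) follow by expanding and using (10). Since $h=\operatorname{Tr}_B[(\rho_B\otimes I)H]$, the cross terms in (13) vanish. The inequality in (13) follows from $\rho_B\ge(1-o(1))I/k$.

For (14), apply (12) to $\rho_A\otimes\rho_C$. The covariance matrix of the $a_i$ in $\rho_A$ has norm $O(k^{-2})$, so the expectation of $G^*G$ is $\rho_C(h^*h)+O(k^{-2})\sum_{i\ge1}\rho_C(h_i^*h_i)$. Finally, all the definitions commute with taking adjoints. ∎

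We write $\hat E$ and $\hat J_\nu$ for the quantities of Lemma II.2 associated with $(\hat Z,\hat\sigma)$.

## V. The exactly additive regime

**Proposition V.1.** *Suppose that $\Gamma<\max\{2,4(1-\eta)\}$. For small $\delta$ and large $k$, we have $I(B:C)\le I(X:C)$ for every finite-dimensional $C$ and every $\rho_{AC}$.*

*Proof.* **Case 1: $\Gamma<4(1-\eta)$.** Choose $b\le1-\eta$. The Kadison–Schwarz inequality for $\Phi_n^*\otimes\operatorname{id}$ and the convexity of $Y\mapsto Y^*Y$ give
$$((\Phi_n^\eta)^*\otimes\operatorname{id})(H^*H)\ge G^*G+(1-\eta)\,1\otimes\sum_{i\ge1}h_i^*h_i.$$
By (12), passing from $H$ to $\hat H$ increases neither quadratic term in (7). Thus $\hat E(r)\ge E(r)$ for all $r$.

**Case 2: $\Gamma<2$.** Choose $b<1/2$. Fix $\nu$ in (8) and omit it from the notation. Lemma IV.2 and Kadison–Schwarz give, for large $k$,
$$\|\hat H\|_{\hat\sigma}^2\le\|h\|_{\rho_C}^2+\tfrac12\|H_0\|_\sigma^2,\qquad\|\hat H\|_{\hat Z}^2\le\|H\|_Z^2+\tfrac12\|H_0\|_\sigma^2.$$
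The parts $H_0$ and $h$ vary independently, and $\Delta(I\otimes h)=0$. Let $\mathcal P$ be the orthogonal projection onto $I\otimes\mathbb M_K$ for the inner product defining $\|\cdot\|_Z$. Since $\|I\otimes h\|_Z=\|h\|_{\rho_C}$,
$$\Omega_u(H_0):=\min_h\big\{(1-u)\|h\|^2_{\rho_C}+u\|H_0+I\otimes h\|_Z^2\big\}=u(1-u)\|\mathcal PH_0\|_Z^2+u\|H_0-\mathcal PH_0\|_Z^2.$$
Consequently,
$$J(u)=\max_{H_0}\big\{2\operatorname{Re}\Delta(H_0)-(1-u)\|H_0\|_\sigma^2-\Omega_u(H_0)\big\},$$
$$\hat J(w)\ge\max_{H_0}\big\{2\operatorname{Re}\Delta(H_0)-\tfrac12\|H_0\|_\sigma^2-\Omega_w(H_0)\big\}.$$

We compare these at different parameters. Put $u=w(2-w)\ge w$. The ratio $\Omega_u/(u(1-u))$ is nondecreasing in $u$, so
$$\Omega_w\le\frac{1-w}{(2-w)(1-u)}\,\Omega_u\le\frac{\Omega_u}{2(1-u)}.$$
Thus the quadratic form in the bound for $\hat J(w)$ is at most $1/(2(1-u))$ times the form in $J(u)$. Rescaling $H_0$ gives $\hat J(w)\ge2(1-u)J(u)$. Since $du=2(1-w)\,dw$,
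$$\int_0^1(1-w)\hat J(w)\,dw\ge\int_0^1(1-u)J(u)\,du.$$
Integrating over $\nu$ completes the proof. ∎

## VI. The upper bound for fixed output dimension

**Proposition VI.1.** *Let $\eta=1$, fix $\delta>0$, and put $\beta=\max\{1,\gamma/4+\delta\}$. For large $k$ and every fixed $K$, almost surely,*
$$\limsup_{n\to\infty}\ \sup_{\rho_{AC}:\ \dim C=K}\big(I(B:C)-I(X:C)\big)\le\Big(\gamma-\frac\gamma{\beta+\delta}+o(1)\Big)\frac{\log k^2}{k^2},$$
*where $o(1)$ is uniform in $K$.*

*Proof.* By strong convergence, any sequence of states has a subsequence converging on polynomials to a state of the limit algebra tensored with $\mathbb M_K$. This is where $K$ must be fixed. The limit state extends to all bounded operators on $\mathcal K\otimes\mathbb C^K$, and is then a weak\* limit of faithful normal states.

Both mutual informations depend continuously on finitely many expectations. It therefore suffices to treat a faithful normal state $\rho$ in the limit model. Let $\phi$ purify it. For an operator $H$ on $BC$, write
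$$\mathsf A^2=Z(HH^*),\qquad\mathsf B^2=\sigma(H^*H).$$

**Step 1: two nearby purifications.** Put $\Xi=\psi_k^+\otimes Q^{-1/2}\phi$. Here $\psi_k^+$ is the maximally entangled unit vector between $B$ and the factor $\mathbb C^k$ of the limit model.

The operator $R=1-q+\sqrt\gamma\,v^*$ satisfies $R^*R=P/t$. Hence $\zeta=R\Xi$ purifies $Z$. The marginal of $\Xi$ on $BC$ is $\sigma'=(I/k)\otimes\rho_C'$, where $\rho'_C(Y)=\langle\phi,(Q^{-1}\otimes Y)\phi\rangle$.

By (5) and (6), the operators $\sigma$, $\sigma'$ and $(I/k)\otimes\rho_C$ dominate one another up to factors $1+o(1)$. Since $P\le1$,
$$Z\le\sigma'/t\le C\sigma.\tag{15}$$
Furthermore, $q[I]=\Pi(I)/k$ gives $\|q\Xi\|\le(1+o(1))/k$, and
$$\zeta-\Xi=\sqrt\gamma\,v^*q\Xi-q\Xi,\qquad q\zeta=0.$$
Now $H$ commutes with $q$, and
$$(Z-\sigma')(H)=\langle\zeta,H(\zeta-\Xi)\rangle+\langle\zeta-\Xi,H\Xi\rangle.$$
Only $\sqrt\gamma\,v^*q\Xi$ contributes to the first term. In addition,
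$$(\sigma-\sigma')(H)=\sum_{i\ge1}\rho_A(a_i)\rho_C(h_i)+\langle\phi,((1-Q^{-1})\otimes h_0)\phi\rangle=O(\mathsf B/k)$$
by Cauchy–Schwarz. We conclude that
$$|\Delta(H)|\le\frac{(\sqrt\gamma+o(1))\mathsf A+C\mathsf B}k.\tag{16}$$
Comparing $H^*\Xi$ with $H^*\zeta$ also gives
$$\Big(\sum_{i\ge0}\rho_C(h_ih_i^*)\Big)^{1/2}\le(1+o(1))\mathsf A+\frac Ck\|H\|.\tag{17}$$

**Step 2: the size of $I(B:C)$.** Inequality (15) implies $|\Delta(H)|\le C\mathsf B$. Together with (16), this yields
$$E(r)\le\min\Big\{\frac{\gamma+o(1)}{k^2}+\frac C{rk^2},\ \frac Cr\Big\}.$$
Use the first bound for $r\le k^2$ and the second for $r>k^2$. By (7),
$$I(B:C)\le(\gamma+o(1))\frac{\log k^2}{k^2}.\tag{18}$$
The range $r\le1$ contributes only $O(k^{-2})$.

**Step 3: the maximizer has small norm.** Let $r\ge1$, and let $H$ maximize (7). Its defining equation gives
$$H=-\frac Ir+\Big(1+\frac1r\Big)Y,\qquad Y=\int_0^\infty e^{-uZ}Z\,e^{-ur\sigma}\,du.$$
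For unit vectors $x$ and $y$, using (15) for the second integral,
$$\int_0^\infty\|Z^{1/2}e^{-uZ}x\|^2du\le\frac12,\qquad\int_0^\infty\|Z^{1/2}e^{-ur\sigma}y\|^2du\le\frac C{2r}.$$
By Cauchy–Schwarz, $\|H\|\le C/\sqrt r$.

**Step 4: lifting the maximizer.** By (3),
$$\rho(GG^*)^{1/2}\le\rho_C(h_0h_0^*)^{1/2}+C\|H\|/k.$$
Equations (12) and (17), and then (13) and (14), give
$$\hat Z(\hat H\hat H^*)^{1/2}\le(\sqrt\beta+o(1))\mathsf A+\frac C{k\sqrt r},\qquad\hat\sigma(\hat H^*\hat H)\le(\beta+o(1))\mathsf B^2.$$
Recall that $\Delta(H)=\mathsf A^2+r\mathsf B^2=E(r)$. For large $k$, therefore,
$$\hat Z(\hat H\hat H^*)+r\hat\sigma(\hat H^*\hat H)\le(\beta+\delta)E(r)+\frac C{rk^2}.$$
Testing $\hat E(r)$ with $\hat H/(\beta+\delta)$ yields
$$\hat E(r)\ge\frac{E(r)}{\beta+\delta}-\frac C{rk^2}.$$
Integrating over $r\ge1$ with the weight in (7), we obtain $I(X:C)\ge I(B:C)/(\beta+\delta)-O(k^{-2})$. Now apply (18). ∎

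## VII. Proof of the main results

*Proof of Theorem I.1.* Note that $\gamma-4=1/t-5$. For $t<1/5$, the lower bound is Proposition III.1 with $\alpha$ small. For $t\ge1/5$ it is trivial. The upper bound follows from (1) and Proposition VI.1, because $\gamma-\gamma/(\beta+\delta)\to(\gamma-4)_+$ as $\delta\to0$. ∎

*Proof of Theorem I.2.* Part 1 follows from Proposition III.1. In part 2, Proposition V.1 gives
$$S(BC)\ge S(B)+S(C|X)$$
for every joint input. Hence $g=0$. Next, apply this inequality to each state of an input ensemble, and apply subadditivity to the average output. The Holevo quantity is then at most the sum of two terms: that of the marginal ensemble for $\Phi_n^\eta$, and that of the ensemble for $\Psi$ refined by $X$. This proves additivity of $\chi$. Iterating gives the capacity formula.

Finally, suppose that $\Phi_n^\eta$ measures a POVM $(N_x)$ and prepares states $\omega_x$. Then $a_i=\sum_x\omega_x(\lambda_i)N_x$, with $\sum_i\omega_x(\lambda_i)^2<k$. By (4), this forces $\operatorname{tr}\sum a_is_i\le(2+o(1))\sqrt k$. However, (5) gives $\operatorname{tr}\sum a_is_i=(\sqrt\Gamma+o(1))k$. So the channel is not entanglement breaking. ∎

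No other choice of measurement can extend Proposition V.1 below $t=1/3$ when $\eta=1$. We show this using orthogonal Choi supports, an idea from [20].

**Proposition VII.1.** *Let $\eta=1$ and $t<1/3$. For large $k$, almost surely for large $n$, there is a state $\rho_{AC}$ such that $I(B:C)>I(X:C)$ for every measurement $X$ of $A$.*

*Proof.* Let $P'=I-P$, and let $\Psi$ be the conjugate of the channel induced by $P'$. Take the joint pure input whose coefficient matrix is proportional to $P[I]^{1/2}P'[I]^{1/2}$. The overlap of the joint output with $\psi_k^+$ is proportional to $\operatorname{Tr}PP'=0$. Hence $S(BC)\le\log(k^2-1)$.

As $n\to\infty$, the marginal on $B$ has a deterministic limit, which equals $I/k$ by unitary invariance. Thus $\limsup_nS(C|B)\le\log k-k^{-2}$. The one-copy asymptotics of [3], at density $1-t$, state that
$$\lim_nS^{\min}(\Psi)=\log k-\frac{2}{\gamma k^2}+o(k^{-2}).$$
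Since $\gamma>2$, we obtain $S(C|B)<S^{\min}(\Psi)\le S(C|X)$. ∎

## Appendix A. Proof of Lemma II.1

The GNS space is spanned by alternating words in $\xi$ and traceless matrices, including the empty word. Let $q$ project onto the words that begin with $\xi$, and put $v=\xi(1-q)$. Then $v^*v=1-q$ and $vv^*=q$. The relation $\xi^2=1+\theta\xi$ gives $\xi=v+v^*+\theta q$.

A traceless matrix maps the range of $q$ into its orthogonal complement. Hence $qHq=\tau(H)q$, and consequently $qHv=\tau(H)v$ and $v^*Hv=\tau(H)(1-q)$. Taking $H=E_{jl}$ gives
$$q_{ij}q_{lp}=\frac{\delta_{jl}}kq_{ip},\qquad q_{ij}v_{lp}=\frac{\delta_{jl}}kv_{ip},\qquad(v_{ji})^*v_{lp}=\frac{\delta_{jl}}k(\delta_{ip}-q_{ip}).$$
These relations show that $\Pi$ is a $*$-homomorphism, that $\Pi(H)\ell(H')=\ell(HH')$, and that (2) holds. In particular, $[\ell_i^*\ell_j]\le I$ and $\|\ell(H)\|\le\|H\|_\tau$. The first bound in (4) and the estimate for $Q$ follow.

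The columns $\operatorname{col}(\ell_i^*)$ and $\operatorname{col}(\Pi(\lambda_i))/k$ are contractions, which gives the first part of (3). For the second part, use
$$\Big\|\sum_{i\ge1}\ell_i\otimes h_i\Big\|\le\Big\|\sum_{i\ge1} h_i^*h_i\Big\|^{1/2}\le\|H\|,$$
its adjoint version, and $\|\sum_{i\ge1}\Pi(\lambda_i)\otimes h_i\|\le2\|H\|$.

For the quadratic bound in (4), put $\mu=\sum c_{ij}\lambda_i\lambda_j$. Bessel's inequality gives $\sum_{i,j}|\tau(H^*\lambda_i\lambda_j)|^2\le m\|H\|_\tau^2$. Hence $\|\mu\|_\tau\le k\|c\|_2$ and $\|\mu\|\le k^{3/2}\|c\|_2$.

Expand $\sum c_{ij}(s_is_j-\delta_{ij})$ using (2). Up to constants, and up to taking adjoints with $c$ replaced by $c^*$, the terms are
$$\sum c_{ij}\ell_i\ell_j,\qquad\sum c_{ij}\ell_i\ell_j^*,\qquad\frac{\Pi(\mu)}{k^2},\qquad\frac{\ell(\mu)}k,\qquad\frac1k\sum_i\ell_i\,\Pi\Big(\sum_jc_{ij}\lambda_j\Big).$$
Each has norm at most $\|c\|_2$, by the row contraction and the bounds on $\mu$. Taking $c=I$ gives the estimate for $T$, and the rest of (5) follows.

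Finally, (4) and (5) involve only finite-dimensional spaces of polynomials in the blocks of $P$ and in $Q^{-1/2}$. Strong convergence transfers them to large $n$, uniformly in $H$ and $c$. ∎

## Appendix B. Proof of the spherical averages

We prove (11). For a real unit vector $x$, put $\ell_x=\sum x_i\ell_i$. By (2), uniformly in $x$,
$$\sum x_is_i=\ell_x+\ell_x^*+O(k^{-1/2}),\qquad\ell_x^*\ell_x=1+O(k^{-1}).$$
The recursion for $U_j$ therefore gives
$$F_x=\sum_{a,a'\ge0}c_{a+a'}\,\ell_x^a(\ell_x^*)^{a'}+O(k^{-1/2}),$$
with a number of terms independent of $k$. Since $\mathbb Exx^*=I/m$, the error contributes $o(1)$ to each expression in (11).

Put $n_j=\|\mathbb E\,x^{\otimes j}(x^{\otimes j})^*\|$. The Schur test for the kernel $\langle x,y\rangle^j$ gives $n_j\le\mathbb E|x_1|^j$. Hence
$$n_0=1,\qquad n_1=1/m,\qquad n_2\le1/m,\qquad n_j\le3m^{-3/2}\quad(j\ge3),$$
where $n_1$ is computed directly. The row $(\ell_i)$ is a contraction, so for $e,e'\in\{0,1\}$, Cauchy–Schwarz gives
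$$\big\|\mathbb E\,x^{\otimes e}(x^{\otimes e'})^*\otimes\ell_x^a(\ell_x^*)^{a'}\big\|\le(n_{e+a}\,n_{e'+a'})^{1/2}.$$
The expectation also vanishes when $e+e'+a+a'$ is odd.

At the scales in (11), only $(a,a')=(0,0)$ survives in the first expression. Only $(1,0)$ survives in the second, and $\mathbb Ex_i\ell_x=\ell_i/m$. In the third, only $(0,0)$ and $(1,1)$ survive, and
$$\mathbb E\,x_ix_j\,\ell_x\ell_x^*=\frac{\delta_{ij}\sum_l\ell_l\ell_l^*+\ell_i\ell_j^*+\ell_j\ell_i^*}{m(m+2)}.$$
Both $\sum_l\ell_l\ell_l^*$ and $[\ell_j\ell_i^*]$ are contractions, so their contributions are negligible. This proves (11). ∎
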